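# The minimax regret of generalized linear bandits on every arm set

Claude

*Autonomous unpublished manuscript*

**Abstract**

Zimmert and Szepesvári showed that a generalized linear bandit in $d$ dimensions can force regret of order $T^{(d+1)/(d+3)}$ when the slope of the link may vanish. Their bound concerns one family of arm sets. We determine the minimax regret over monotone Lipschitz links for every compact arm set, dimension and horizon, up to absolute constants. The answer is given by one equation in a fractional covering number, both when the link is known and when it is not. It follows that not knowing the link costs a factor of at most order $\sqrt{\log T/\log\log T}$, and that this factor can occur. A fixed arm set attains the rate $T^{(d+1)/(d+3)}$ exactly when a curvature integral of its convex hull is positive. That integral gives the leading constant up to a factor $1+O(\log d/d)$.

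## 1 Introduction

In a $K$-armed bandit, an agent repeatedly picks an arm and receives a noisy reward. With no relation between the arms, the best possible regret over $T\ge K$ rounds is of order $\sqrt{KT}$. A generalized linear bandit (GLB) relates the arms through features: arm $x\in\mathbb R^d$ has mean reward $\mu(x^\top\theta)$, where $\theta$ is unknown and the link $\mu$ is non-decreasing. If the slope of $\mu$ is bounded above and away from zero, regret $\tilde O(\sqrt T)$ is possible even with infinitely many arms [2].

Zimmert and Szepesvári [1] showed that the lower bound on the slope is needed. They place arms on a packing of the sphere and use a $k$-Lipschitz link that is flat except near its top. This forces regret $\Omega(k^{(d-1)/(d+3)}T^{(d+1)/(d+3)})$. They also state an upper bound with the same exponent for the unit ball, a known parameter norm and links of a special shape. An agent, however, is handed a particular arm set, and these results do not say how hard that set is.

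We answer this question for all arm sets. We define an effective number of arms $N(\epsilon)$ at accuracy $\epsilon$ and prove that the minimax regret is of order $T\Delta$, where $\Delta$ solves

$$T\Delta^2=N(\Delta/k).$$

No logarithm or function of $d$ is hidden. Section 3 gives the lower bounds. Section 4 gives the matching algorithm, the main result (Theorem 3) and its consequences.

## 2 Problem setting and existing results

Let $B$ and $S$ be the closed unit ball and the unit sphere of $\mathbb R^d$. The arm set $\mathcal X\subset B$ and the parameter set $\Theta=-\Theta\subset B$ are non-empty, compact and known. The usual choice is $\Theta=B$, while $\Theta=S$ models a known norm. Put

$$h(\theta)=\max_{x\in\mathcal X}x^\top\theta,\qquad g(\theta,x)=h(\theta)-x^\top\theta,\qquad D=\max_{\theta\in\Theta}\,\bigl(h(\theta)+h(-\theta)\bigr).$$

We assume $D>0$, since otherwise every arm is optimal.

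For $k>0$, let $M_k$ be the set of non-decreasing $k$-Lipschitz functions $\mu:\mathbb R\to[0,1]$. In round $t$ the agent plays $X_t\in\mathcal X$ and observes $R_t=\mu(X_t^\top\theta)+\eta_t$. The $\eta_t$ are independent standard Gaussians. Our algorithm needs only that they are conditionally 1-subgaussian. The regret is

$$\mathrm{Reg}(T)=\mathbb E\sum_{t=1}^T\bigl(\mu(h(\theta))-\mu(X_t^\top\theta)\bigr).$$

The minimax regrets with a known and with an unknown link are

$$V_T=\sup_{\mu\in M_k}\ \inf_{\pi}\ \sup_{\theta\in\Theta}\mathrm{Reg}(T),\qquad \bar V_T=\inf_{\pi}\ \sup_{\mu\in M_k,\ \theta\in\Theta}\mathrm{Reg}(T),$$

where $\pi$ ranges over randomized algorithms that know $T$. Clearly $V_T\le\bar V_T$.

A *cover* of a family of closed subsets of $\mathcal X$ is a Borel measure on $\mathcal X$ that gives mass at least 1 to $\mathcal X$ and to each member. Write $\mathrm{cov}$ for the least total mass of a cover. When finite, it is attained, by weak compactness. For $b\in\mathbb R$ and $\epsilon>0$ define

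$$
\begin{aligned}
N_b(\epsilon)&=\mathrm{cov}\bigl(\{x:x^\top\theta\ge b-\epsilon\}\ :\ \theta\in\Theta,\ h(\theta)\ge b\bigr),\qquad N(\epsilon)=\sup_bN_b(\epsilon),\\
\bar N(\epsilon)&=\mathrm{cov}\bigl(\{x:g(\theta,x)\le\epsilon\}\ :\ \theta\in\Theta\bigr).
\end{aligned}
$$

Both $N$ and $\bar N$ are non-increasing, and $1\le N\le\bar N$. They are finite because counting measure on an $\epsilon$-net is a cover. With $\Delta_0=\min\{1,kD\}$, the *critical gap* is

$$\Delta_T=\sup\{\Delta\in(0,\Delta_0]:\ T\Delta^2\le N(\Delta/k)\}.\tag{1}$$

Define $\bar\Delta_T$ in the same way from $\bar N$. Throughout, $c$ and $C$ denote positive absolute constants.

**Existing results.** The bound of Filippi et al. [2] grows with the inverse of the minimal slope. For the logistic link, Abeille et al. [3] obtain the optimal leading term, and Dong et al. [4] introduce a quantity depending on the arm set, the fragility dimension. Rajaraman et al. [5] bound the initial learning cost for general links on the ball. Zheng et al. [6] allow the slope to vanish, but require a polynomial lower bound on the increments of $\mu$, which excludes flat pieces. Unknown links with randomly drawn arms are studied in [7, 8].

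The closest general results are those of Hanneke and Wang [9] and Chen et al. [10]. Our $\bar N$ is their inverse maximin volume, or fractional covering number, for the linear reward class. For a general class, this number locates the sample complexity only between its logarithm and itself, and both extremes occur [9]. The decision-estimation coefficient [11] leaves a gap given by the complexity of estimation; see [10]. For GLBs we remove these gaps. With a known link, $\bar N$ turns out to be the wrong quantity and has to be replaced by the level-wise number $N$.

## 3 Lower bounds

The first bound applies to all algorithms. The second shows that algorithms which are not told the link can be forced to do worse.

### 3.1 A bound for every arm set

**Theorem 1.** *For every $\Delta\in(0,1]$, with $K=N(\Delta/k)$,*

$$V_T\ \ge\ T\Delta\Bigl(1-\frac1K-\frac\Delta2\sqrt{\frac TK}\Bigr).\tag{2}$$

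*Moreover $V_T\ge T\Delta_T/16$. Both statements also hold with $\bar V_T,\bar N,\bar\Delta_T$.*

For $d\ge2$ put

$$r_T=\min\Bigl\{T,\ kT,\ k^{\frac{d-1}{d+3}}T^{\frac{d+1}{d+3}}\Bigr\}.$$

**Corollary 1.1.** *If $d\ge2$ and both $\mathcal X$ and $\Theta$ contain $S$, then $V_T\ge r_T/32$.*

*Proof of Theorem 1.* We combine the flat link of [1] with the change of measure of Auer et al. [12]. Let $\epsilon=\Delta/k$. If $K=1$, then (2) is trivial. Otherwise fix $b$ with $N_b(\epsilon)>1$ and take

$$\mu_b(z)=\min\{\Delta,\ k(z-b+\epsilon)_+\}\in M_k .$$

If $h(\theta)\ge b$, the optimal mean is $\Delta$, and the mean vanishes outside $F_\theta=\{x:x^\top\theta\ge b-\epsilon\}$.

Fix an algorithm. Let $\mathbb P_0$ be the law of the history when all rewards are pure noise, and let $P$ be the average of the laws of $X_1,\dots,X_T$ under $\mathbb P_0$. Then

$$\inf_{\theta:\,h(\theta)\ge b}P(F_\theta)\le 1/N_b(\epsilon),$$

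because otherwise a multiple of $P$ would be a cover of mass less than $N_b(\epsilon)$.

For $\theta$ with $h(\theta)\ge b$, write $p=P(F_\theta)$. The chain rule gives $\mathrm{KL}(\mathbb P_0,\mathbb P_\theta)\le Tp\Delta^2/2$. By Pinsker's inequality, the expected fraction of rounds spent in $F_\theta$ under $\mathbb P_\theta$ is at most $p+\frac\Delta2\sqrt{Tp}$. Every other round costs $\Delta$. Optimizing over $\theta$ and then over $b$ proves (2).

If the link is unknown, $P$ does not depend on it. We then choose $\theta$ to nearly minimize $P\{g(\theta,\cdot)\le\epsilon\}$ and use the link $\mu_{h(\theta)}$. The same computation proves (2) for $\bar V_T$ and $\bar N$.

Now let $\Delta$ belong to the set in (1). If $K\ge4$, then (2) gives $V_T\ge T\Delta/4$. If $K<4$, then $T\Delta^2\le4$. In that case let $\theta$ attain $D$, put $I=[-h(-\theta),h(\theta)]$, and take

$$\mu(z)=\frac{\Delta}{4D}\,\mathrm{Leb}\bigl((I\cup-I)\cap(-\infty,z]\bigr).$$

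This link lies in $M_k$ and has values in $[0,\Delta/2]$. With $\phi(x)=g(\theta,x)/D\in[0,1]$, arm $x$ costs $\frac\Delta4\phi(x)$ under $\theta$ and $\frac\Delta4(1-\phi(x))$ under $-\theta$. The two laws of the history have divergence at most $T\Delta^2/8\le\frac12$, hence total variation distance at most $\frac12$. The two regrets therefore sum to at least $T\Delta/8$, and $V_T\ge T\Delta/16$. The argument for $\bar V_T$ is identical. □

*Proof of Corollary 1.1.* Let $s(\epsilon)$ be the normalized area of $\{u\in S:u_1\ge1-\epsilon\}$, and let $\omega_m$ be the volume of the $m$-dimensional unit ball. For $0<\epsilon\le1$,

$$\frac1{2d}\,\epsilon^{(d-1)/2}\le s(\epsilon)\le(2\epsilon)^{(d-1)/2}.\tag{3}$$

Indeed, with $r^2=2\epsilon-\epsilon^2$, the cap has area $r^{d-1}\int_{|y|\le1}(1-r^2|y|^2)^{-1/2}dy$, where $y\in\mathbb R^{d-1}$. The integral lies between $\omega_{d-1}\ge|S|/(2d)$ and $|S|/2$.

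Let $\epsilon<1$ and $b=1$. Any $x\in B$ lies in $F_\theta$ for at most a fraction $s(\epsilon)$ of all $\theta\in S$. By Fubini's theorem, $N(\epsilon)\ge(2\epsilon)^{-(d-1)/2}$. This holds trivially for $\epsilon\ge1$ too. For $\delta=r_T/T$ we get $T\delta^2\le(k/\delta)^{(d-1)/2}\le N(\delta/(2k))$. Hence $\Delta_T\ge\delta/2$. □

### 3.2 A bound for algorithms that do not know the link

**Theorem 2.** *Let $d=2$, $k=1$ and $\Theta=B$. For every sufficiently large $T$ there is a finite arm set with*

$$\bar V_T\ \ge\ c\sqrt{\frac{\log T}{\log\log T}}\ V_T .$$

*Proof.* Let $m$ be the largest integer with $m4^{m+6}\le T$, and assume $m\ge16$. Put $\delta=2^{-m-2}$ and $\epsilon_0=\delta/16$, so that $m\le T\epsilon_0^2\le8m$. The arms are

$$x_j=\Bigl(\frac{1-2^{-j}}2,\ -j\delta\Bigr),\qquad j=1,\dots,m.$$

They lie in $B$ and have $D\ge1/8$. Their increments are

$$\theta^\top(x_{j+1}-x_j)=\theta_12^{-j-2}-\theta_2\delta.\tag{4}$$

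For $\theta=\frac12(3\cdot2^i\delta,\,1)\in B$ with $1\le i\le m$, the increment is at least $\delta/4$ when $j<i$ and at most $-\delta/8$ when $j\ge i$. So $x_i$ is the only arm with $g(\theta,x)\le\epsilon_0$. Hence $\bar N(\epsilon_0)=m$ and $\bar\Delta_T\ge\epsilon_0/3$.

We claim that

$$N(\epsilon)\le5+\log_2(\delta/\epsilon)\qquad\text{for }0<\epsilon\le\delta.\tag{5}$$

Fix $b$, and let $i\ge1$ be the least integer with $2^{-i}b\le\epsilon$. Suppose $h(\theta)\ge b$ and neither $x_1$ nor $x_m$ is optimal. Then a positive increment precedes a negative one, so (4) forces $\theta_1,\theta_2>0$. Let $x_j$ be optimal. It satisfies $\theta_1/2\ge b+\theta_2j\delta$.

- If $j>i$, then $(1-2^{-i})j\ge i$, and therefore $x_i^\top\theta\ge(1-2^{-i})b\ge b-\epsilon$.
- If $j<i$, minimality of $i$ and (4) give $2^{i-1}\epsilon<b\le\theta_1/2\le2^{j+1}\delta$. Thus $i-j<2+\log_2(\delta/\epsilon)$.

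Consequently $x_1$, $x_m$ and the arms $x_j$ with $0\le i-j<2+\log_2(\delta/\epsilon)$ together meet every set in the definition of $N_b(\epsilon)$. This proves (5).

For $\epsilon_1=\epsilon_0\sqrt{(10+\log_2m)/m}$, we obtain $N(\epsilon_1)\le9+\frac12\log_2m<T\epsilon_1^2$. Hence $\Delta_T\le\epsilon_1$. Theorem 1 and Theorem 3 below give $\bar V_T/V_T\ge c\sqrt{m/\log m}$, and $m$ is of order $\log T$. □

## 4 Upper bounds

We now show that both lower bounds are tight. No restriction is placed on the arm set or on the shape of the link.

### Results

**Theorem 3 (main result).** *There is an absolute constant $C_0$ such that, for all $d,\mathcal X,\Theta,k,T$ and all $\Delta>0$,*

$$V_T\le T\Delta+C_0\sqrt{T\,N(\Delta/k)},\tag{6}$$

*and likewise with $\bar V_T$ and $\bar N$. Consequently*

$$\frac{T\Delta_T}{16}\le V_T\le(1+C_0)\,T\Delta_T,\qquad\quad \frac{T\bar\Delta_T}{16}\le\bar V_T\le(1+C_0)\,T\bar\Delta_T .$$

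The proof gives $C_0=30000$, which we have not optimized.

**Corollary 3.1.** *For $d\ge2$ and all $\mathcal X,\Theta,k,T$, we have $\bar V_T\le Cr_T$.*

With Corollary 1.1, this shows that the rate of [1] is the exact worst case, without logarithms and even for an unknown link.

**Theorem 4.** *Let $\Theta=B$ and $\beta=16+\log_2(1+k^2T)$. For every $d$ and every arm set,*

$$\bar V_T\le C\sqrt{\beta/\log\beta}\ V_T .$$

The last result identifies the arm sets that attain the worst-case rate. Let $n=d-1\ge1$. The convex function $h$ has an Alexandrov Hessian $H_u$ at almost every $u\in S$. Let $\rho(u)$ be the determinant of $H_u$ on $u^\perp$. This is the product of the principal radii of curvature of $\mathrm{conv}\,\mathcal X$. For Borel $a:S\to[0,1]$ put

$$I(a)=\frac1{2^{n/2}\omega_n}\int_Sa(u)^{n/2}\sqrt{\rho(u)}\,du,$$

where $du$ is surface area. For $b\ne0$, let $a_b(u)=b/h(u)$ if $h(u)/b\ge1$, and $a_b(u)=0$ otherwise. Define

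$$A=\sup_{b\ne0}I(a_b),\qquad \bar A=I(1).$$

**Theorem 5.** *Fix $d\ge2$, $k$, $\Theta=B$ and any compact $\mathcal X\subset B$. As $T\to\infty$, every limit point of $V_T\big/\bigl(k^{\frac{d-1}{d+3}}T^{\frac{d+1}{d+3}}\bigr)$ lies between*

$$\Bigl(1-\frac1{2d}\Bigr)d^{-\frac4{d+3}}\,A^{\frac2{d+3}}\qquad\text{and}\qquad\Bigl(1+\frac1d\Bigr)(C_0d)^{\frac4{d+3}}\,A^{\frac2{d+3}}.$$

*The same holds for $\bar V_T$ with $\bar A$. If $\rho>0$ on a set of positive measure, both regrets have order $T^{(d+1)/(d+3)}$. Otherwise both are $o(T^{(d+1)/(d+3)})$.*

Both factors in front of $A^{2/(d+3)}$ are $1+O(\log d/d)$. For the ball, $h=\rho=1$ on $S$, and the leading constant is $\frac12+O(\log d/d)$. For polytopes, cylinders and cones, $\rho=0$ almost everywhere.

### Proofs

Fix $\Delta>0$ and write $\epsilon=\Delta/k$, $f(x)=\mu(x^\top\theta)$ and $f_*=\max_{\mathcal X}f$. The algorithm uses distributions $P_v$ on $\mathcal X$, indexed by $v\in[0,1]$, with the property

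$$v\le f_*\quad\Longrightarrow\quad P_v\{f\ge v-\Delta\}\ge1/K.\tag{7}$$

For an unknown link, take $K=\bar N(\epsilon)$ and let every $P_v$ be the normalized optimal cover.

For a known link, take $K=N(\epsilon)$ and $b(v)=\min\{z\in[-1,1]:\mu(z)\ge v\}$. Let $P_v$ be the normalized optimal cover for $N_{b(v)}(\epsilon)$, or any distribution if there is no such $z$. If $v\le f_*$, then $h(\theta)\ge b(v)$. Also $x^\top\theta\ge b(v)-\epsilon$ implies $f(x)\ge v-\Delta$. So (7) holds.

The useful distribution depends on the unknown value $f_*$, and mixing over all values would inflate $K$. We therefore search for $f_*$ with tests whose costs form a geometric series.

**Step 1: testing one reward level.** Discarding sampled arms by a sequential test is a familiar device for infinitely many arms [13, 14]. We use the following version.

A *trial* has parameters $v\in[0,1]$, $\gamma\in(0,1]$ and $m\in\mathbb N$. Put $\zeta=v-\Delta-\gamma$ and $L=\lceil12m/\gamma^2\rceil$.

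1. Draw an arm from $P_v$.
2. Play it until the sum of $R_t-\zeta$ since it was drawn falls below $-1/\gamma$. Then drop it and return to 1.

The trial stops and *fails* when the $m$-th arm is dropped. It stops and *succeeds* if it completes $L$ rounds without failing.

The *waste* of a round is $(\zeta-f(X_t))\mathbf 1\{f(X_t)\le\zeta-\gamma\}$, and $W$ denotes the total waste of the trial. In each round, $\zeta-f(X_t)$ is at most $\gamma$ plus the waste.

**Lemma 6.** *Conditionally on the history before the trial:*

*(a) if $v\le f_*$, the trial fails with probability at most $e^{-m/(2K)}$;*

*(b) for every $v$, we have $\mathbb EW\le5m/\gamma$ and $\mathbb E(W/L-\gamma)_+\le\gamma e^{-m}$.*

The proofs of all lemmas are in the appendix.

**Step 2: searching over levels.** If $T\le K$, any algorithm has regret at most $T\le\sqrt{KT}$. So assume $T>K$. Put $w_j=(2/3)^j$, and let $J\ge1$ be the least integer with $w_J\le\sqrt{K/T}$. Define

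$$s_j=J-j+1,\qquad \gamma_j=w_j/6,\qquad m_j=\lceil2Ks_j\rceil .$$

Start from $\ell_0=0$. For $j=1,\dots,J$, run a trial with parameters $v_j=\ell_{j-1}+w_j$, $\gamma_j$ and $m_j$. Then set

$$\ell_j=\begin{cases}\ell_{j-1}+w_j/2&\text{after a success,}\\ \ell_{j-1}&\text{after a failure.}\end{cases}$$

After trial $J$, sample each action uniformly from the list of actions of the last successful trial, counted with multiplicity. If no trial succeeded, play any arm. The algorithm halts after $T$ rounds, wherever it is.

*Proof of Theorem 3.* Call $f_*-\Delta-f(X_t)$ the *excess* of round $t$. We analyze the trials as if all were completed. This is legitimate because all our upper bounds on the excess are non-negative. We write $\zeta_j,L_j,W_j$ for the quantities of trial $j$, and we will use

$$\sum_{j=1}^Jw_je^{-s_j}\le w_J\sum_{s\ge1}(3/2)^{s-1}e^{-s}\le w_J.\tag{8}$$

*Accuracy of the search.* The upper endpoint $\ell_j+w_j$ starts at 1. A success leaves it unchanged. A failure lowers it by $w_j/2$, to $v_j$. In particular $v_j\in[0,1]$.

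Let $e_j=(f_*-\ell_j-w_j)_+$, so $e_0=0$. This error can grow only when trial $j$ fails although $v_j\le f_*$, and then it grows by at most $w_j/2$. Lemma 6(a) and (8) give

$$\mathbb Ee_j\le w_J/2\qquad\text{for all }j.\tag{9}$$

*Cost of the trials.* We have $f_*\le v_j+w_j/2+e_{j-1}$. So the excess of a round in trial $j$ is at most $e_{j-1}+w_j/2+2\gamma_j$ plus its waste. The total excess of trial $j$ is therefore at most $L_j(e_{j-1}+w_j)+W_j$.

Since $L_j\le468m_j/w_j^2$, Lemma 6(b) and (9) bound its expectation by $732m_j/w_j$. Using $m_j\le3Ks_j$ and $w_J>\frac23\sqrt{K/T}$, all trials together contribute at most

$$\frac{2196K}{w_J}\sum_{s\ge1}s\,(2/3)^{s-1}=\frac{19764K}{w_J}\le29646\sqrt{KT}.$$

*Cost of the remaining rounds.* If $j$ is the last successful trial, then $\ell_J=v_j-3\gamma_j$. The average of $f$ over the actions of that trial is at least

$$\zeta_j-\gamma_j-W_j/L_j\ \ge\ \ell_J-\Delta-(W_j/L_j-\gamma_j)_+ .$$

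If no trial succeeded, then $f\ge0=\ell_J$. In both cases, given the trials, a remaining round has expected excess at most

$$w_J+e_J+\sum_{j=1}^J(W_j/L_j-\gamma_j)_+ .$$

By Lemma 6(b), (8) and (9), this has mean at most $2w_J$. These rounds contribute at most $2Tw_J\le2\sqrt{KT}$, which proves (6).

Finally, no round costs more than $\Delta_0$. So $V_T\le T\Delta_T$ if $\Delta_T=\Delta_0$. Otherwise every $\Delta\in(\Delta_T,\Delta_0]$ has $N(\Delta/k)<T\Delta^2$, and (6) gives $V_T\le(1+C_0)T\Delta$. Let $\Delta\downarrow\Delta_T$. The same argument applies to $\bar V_T$, and the lower bounds are Theorem 1. □

**Step 3: evaluating the covering numbers.** The next lemma is the projection argument of Dudley [15] and Bronshtein and Ivanov [16], in the form we need. For $y\in S$, let $Z(y)$ be the point of $\mathrm{conv}\,\mathcal X$ nearest to $2y$, and let $U(y)$ be the unit vector in the direction of $2y-Z(y)$.

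**Lemma 7.** *Let $d\ge2$. The maps $U$ and $Z$ are Lipschitz, $U:S\to S$ is onto, and $g(U(y),Z(y))=0$. For all $y,y'\in S$,*

$$0\le g(U(y),Z(y'))\le\min\bigl\{|y-y'|^2,\ (U(y)-U(y'))^\top(Z(y)-Z(y'))\bigr\}.\tag{10}$$

*Moreover $\bar N(\epsilon)\le(256/\epsilon)^{(d-1)/2}$ for $0<\epsilon\le2$.*

**Lemma 8.** *Let $d\ge2$ and $\Theta=B$. As $\epsilon\to0$, we have $\epsilon^{n/2}N(\epsilon)\to A$ and $\epsilon^{n/2}\bar N(\epsilon)\to\bar A$. Both limits are finite, and each is zero exactly when $\rho=0$ almost everywhere.*

The integral of $\sqrt\rho$ is classical in the approximation of smooth convex bodies by polytopes [17, 18]. We need a weighted fractional version for arbitrary sets, so we prove it in full.

*Proof of Corollary 3.1.* Suppose $\Delta\le\Delta_0$ and $T\Delta^2\le\bar N(\Delta/k)$. Then $\Delta\le\min\{1,2k\}$, and Lemma 7 gives $\Delta\le256\,(k^{d-1}/T^2)^{1/(d+3)}$. So $T\bar\Delta_T\le256\,r_T$, and Theorem 3 applies. □

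*Proof of Theorem 4.* By Theorem 3 it suffices to compare the critical gaps. They are equal if $\Delta_T=\Delta_0$. Otherwise take $\Delta\in(\Delta_T,\Delta_0]$ and $\epsilon=\Delta/k$. Then $T\Delta^2>N(\epsilon)\ge1$, so $1/\epsilon\le2^\beta$.

Put $\lambda=\beta^{1/4}\ge2$. Let $Q$ be the sum of optimal covers for $N_b(\epsilon)$ over the levels $b=\pm\epsilon\lambda^j$, for integers $0\le j\le\beta/\log_2\lambda$. There are at most $q=10\beta/\log_2\beta$ such levels. Consider $u\in S$.

- If $|h(u)|\ge\epsilon$, some level satisfies $1\le h(u)/b<\lambda$. Then $\theta=(b/h(u))u\in B$ has $h(\theta)=b$, and $\{x^\top\theta\ge b-\epsilon\}\subset\{g(u,x)\le\lambda\epsilon\}$.
- If $|h(u)|<\epsilon$, take $\theta=u$ and $b=-\epsilon$. Then $h(\theta)\ge b$, and $\{x^\top\theta\ge b-\epsilon\}\subset\{g(u,x)\le3\epsilon\}$.

So $Q\{g(u,\cdot)\le2\lambda\epsilon\}\ge1$ for all $u\in S$, and hence for all $u\in B$. With $r=\max\{2\lambda,\sqrt q\}$ we get

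$$\bar N(r\epsilon)\le qN(\epsilon)<T(r\Delta)^2 .$$

Thus $\bar\Delta_T\le r\Delta$. Let $\Delta\downarrow\Delta_T$ and note that $r\le C\sqrt{\beta/\log\beta}$. □

*Proof of Theorem 5.* Put $\delta=(k^{d-1}/T^2)^{1/(d+3)}$ and $\Delta=t\delta$ for a fixed $t>0$. By Lemma 8, $N(\Delta/k)/(T\delta^2)\to At^{-n/2}$. Hence (6) gives

$$\limsup_{T\to\infty}\frac{V_T}{T\delta}\le t+C_0A^{1/2}t^{-n/4}.$$

If $A=0$, let $t\to0$. If $A>0$, choose $t=(C_0d)^{4/(d+3)}A^{2/(d+3)}$.

For $A>0$, inequality (2) gives

$$\liminf_{T\to\infty}\frac{V_T}{T\delta}\ge t\Bigl(1-\tfrac12A^{-1/2}t^{(d+3)/4}\Bigr).$$

Choose $t=d^{-4/(d+3)}A^{2/(d+3)}$. The proof for $\bar V_T$ is the same, and the last claims follow from Lemma 8. □

## 5 Discussion

Over the class of monotone Lipschitz links, a GLB at accuracy $\Delta$ is as hard as an unstructured bandit with $N(\Delta/k)$ arms. The exponent $(d+1)/(d+3)$ is the instance of this rule for a convex hull that is curved in all directions. Knowing the link helps because a reward level then identifies a level of $x^\top\theta$, so only one cover is needed at a time. Theorems 2 and 4 give the exact order of the largest possible gain.

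The results have three limits.

- They are worst-case over links. A particular link, such as the logistic one, can be much easier.
- The algorithm needs a fixed arm set and samples from optimal covers. We make no claim about computing these efficiently.
- For fixed $d$, Theorem 5 brackets the leading constant but does not show that the normalized regret converges.

## 6 Appendix

### Proof of Lemma 6

(a) Suppose the drawn arm has $f(x)\ge v-\Delta=\zeta+\gamma$. While it is played, $\exp(-2\gamma\sum(R_t-\zeta))$ is a non-negative supermartingale starting at 1. By Ville's inequality, the arm is dropped with probability at most $e^{-2}\le\frac12$. By (7), each new draw is therefore dropped with conditional probability at most $1-1/(2K)$. Failure requires $m$ drops.

(b) Condition on the history up to a draw, and let $z=\zeta-f(x)\le1$. The arm creates no waste unless $z\ge\gamma$. In that case its waste is $z\tau$, where $\tau$ is its number of plays.

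If $\tau>t$, the first $t$ noise terms sum to at least $zt-1/\gamma$. A Chernoff bound with parameter $\gamma$ gives

$$\mathbb P(\tau>t)\le\exp(1-\gamma zt+\gamma^2t/2)\le\exp(1-\gamma zt/2).$$

Taking $t=\lceil y/z\rceil$ gives $\mathbb P(z\tau>1+y)\le e^{1-\gamma y/2}$ for $y\ge0$. So the waste of the arm is stochastically dominated by $Y=1+2(1+E)/\gamma$, where $E$ is standard exponential. We have $\mathbb EY\le5/\gamma$ and $\mathbb Ee^{\gamma Y/4}=2e^{\gamma/4+1/2}\le e^2$.

At most $m$ arms are drawn, so $\mathbb EW\le5m/\gamma$ and $\mathbb Ee^{\gamma W/4}\le e^{2m}$. Since $y_+\le e^y$,

$$\mathbb E(W/L-\gamma)_+\le\frac4{\gamma L}\,e^{2m-L\gamma^2/4}\le\gamma e^{-m}.\qquad\square$$

### Proof of Lemma 7

The projection onto a closed convex set is 1-Lipschitz, and so is the identity minus that projection. Also $t:=|2y-Z(y)|\ge1$. Hence $Z$ and $U$ are Lipschitz. The optimality condition for the projection says that $g(U(y),Z(y))=0$. Given $u\in S$, start at a maximizer of $x^\top u$ and move in direction $u$ until reaching a point $2y\in2S$. Then $U(y)=u$, so $U$ is onto.

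Put $w=Z(y)-Z(y')$. The optimality condition at $y'$ gives $(2y'-Z(y'))^\top w\le0$. Therefore

$$t\,g(U(y),Z(y'))=(2y-Z(y))^\top w\le2(y-y')^\top w-|w|^2\le|y-y'|^2 .$$

The second upper bound in (10) equals $g(U(y),Z(y'))+g(U(y'),Z(y))$, a sum of non-negative terms. This proves (10).

It remains to pass from the convex hull to actual arms. By Carathéodory's theorem and measurable selection, there are probability measures $\kappa_y$ on $\mathcal X$, measurable in $y$, with mean $Z(y)$. For Borel $E\subset S$, let $\Lambda_E=2\int_E\kappa_y\,dy$. This measure has mass $2|E|$, where $|E|$ is surface area. The function $g(u,\cdot)$ is affine, and it is non-negative on $\mathcal X$. So Markov's inequality gives, for $a\in[0,1]$ and $u\in S$,

$$\Lambda_E\{x:a\,g(u,x)\le\epsilon\}\ \ge\ \bigl|\{y'\in E:a\,g(u,Z(y'))\le\epsilon/2\}\bigr|.\tag{11}$$

Take $E=S$, $a=1$ and $u=U(y)$. By (10), the right side is at least $|S|\,s(\epsilon/4)$. Shortening $u$ only enlarges the set on the left. By (3) and $4d\le8^{d-1}$,

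$$\bar N(\epsilon)\le\frac2{s(\epsilon/4)}\le4d\,(4/\epsilon)^{(d-1)/2}\le(256/\epsilon)^{(d-1)/2}.\qquad\square$$

### Proof of Lemma 8

We use the theorems of Alexandrov and Mignot in the following form [19]. At almost every point $u$, a finite convex function $h$ on $\mathbb R^d$ is differentiable and has a positive semidefinite matrix $H_u$ such that, as $\xi\to0$,

$$
\begin{aligned}
h(u+\xi)&=h(u)+\nabla h(u)^\top\xi+\tfrac12\xi^\top H_u\xi+o(|\xi|^2),\\
\partial h(u+\xi)&\subset\nabla h(u)+H_u\xi+o(|\xi|)B .
\end{aligned}\tag{12}
$$

Our $h$ is homogeneous, so (12) holds at almost every $u\in S$. The set $\partial h(u)$ consists of the maximizers of $x^\top u$ over $\mathrm{conv}\,\mathcal X$. In particular $\nabla h(u)\in\mathcal X$ whenever the gradient exists.

For upper semicontinuous $a:S\to[0,1]$, define

$$F_u=\{x\in\mathcal X:a(u)g(u,x)\le\epsilon\},\qquad N[a](\epsilon)=\mathrm{cov}(F_u:u\in S).$$

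Parts 1 and 2 prove that

$$\epsilon^{n/2}N[a](\epsilon)\to I(a)<\infty.\tag{13}$$

Part 3 deduces the lemma.

**Part 1: the lower bound in (13).** If $\mathrm{conv}\,\mathcal X$ has empty interior, then $h$ is affine along a fixed direction. In that case $\rho=0$ almost everywhere and there is nothing to prove. So assume the hull contains a ball with centre $x_0$ and radius $r>0$.

By the theorems of Lusin and Egorov, the set $\{a\rho>0\}$ is exhausted, up to a null set, by increasing compact subsets $G$ on which $a$ and $H_u$ are continuous and the first expansion in (12) is uniform. Fix such a $G$, and let $a_{\min}>0$ be the minimum of $a$ on it. Put $d\nu=\mathbf 1_Ga^{n/2}\sqrt\rho\,du$ and $G_x=\{u\in G:x\in F_u\}$. We claim that, uniformly in $x\in\mathcal X$,

$$\nu(G_x)\le(1+o(1))\,\omega_n(2\epsilon)^{n/2}.\tag{14}$$

Take $u_0\in G_x$ and define $\psi(\xi)=\epsilon^{-1}g(u_0+\sqrt\epsilon\,\xi,x)$ for $\xi\in u_0^\perp$. On bounded sets, uniformly in $x$ and $u_0$,

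$$\psi(\xi)=\psi(0)+p^\top\xi+\tfrac12\xi^\top H_{u_0}\xi+o(1)$$

for some $p\in u_0^\perp$. Since $\psi\ge0$ and $\psi(0)\le1/a_{\min}$, the vector $p$ is uniformly bounded. The matrices $H_{u_0}$ are uniformly positive definite on $u_0^\perp$, so the minimizer $\xi_0$ of the quadratic is bounded too. Using $\psi(\xi_0)\ge0$, we obtain on bounded sets

$$\psi(\xi)\ge\tfrac12(\xi-\xi_0)^\top H_{u_0}(\xi-\xi_0)-o(1).\tag{15}$$

Next we localize $G_x$. We have $g(u,x)\ge r-u^\top(x-x_0)$ for $u\in S$. For small $\epsilon$, every $u\in G_x$ therefore satisfies $u^\top(x-x_0)\ge r/2$. So convex combinations of points of $G_x$ have norm at least $r/4$. By convexity and homogeneity, $g(\cdot,x)\le M\epsilon$ on the shorter arc from $u_0$ to any $u\in G_x$, where $M=4/(ra_{\min})$.

By (15), there is a fixed $R$ such that $\psi>2M$ on $\{|\xi|=R\}$ for small $\epsilon$. The arcs cannot cross the corresponding directions. Hence every $u\in G_x$ is the normalization of $u_0+\sqrt\epsilon\,\xi$ for some $|\xi|<R$.

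It follows that $a$ and $\rho$ are constant on $G_x$ up to a factor $1+o(1)$. By (15), the corresponding $\xi$ lie in an ellipsoid of volume

$$(1+o(1))\,\omega_n\,(2/a(u_0))^{n/2}\rho(u_0)^{-1/2}.$$

Normalization does not increase area, so (14) follows.

Any cover $Q$ satisfies $\nu(G)\le\int Q(F_u)\,d\nu(u)=\int\nu(G_x)\,dQ(x)$. Applying (14) and letting $G$ increase gives $\liminf\epsilon^{n/2}N[a](\epsilon)\ge I(a)$. For $a=1$, Lemma 7 now shows that $\sqrt\rho$ is integrable.

**Part 2: the upper bound in (13).** Let $Q_0$ be the image under $\nabla h$ of the measure $(2^{n/2}\omega_n)^{-1}a^{n/2}\sqrt\rho\,du$. Its mass is $I(a)$. Fix $\alpha>0$ and put

$$Q_\epsilon=\epsilon^{-n/2}\bigl((1+\alpha)Q_0+\alpha\Lambda_S\bigr).$$

Call $y\in S$ *bad* if $Q_\epsilon(F_{U(y)})<1$. Let $E_\epsilon$ be the open $\sqrt\epsilon$-neighbourhood in $S$ of the bad points. We show that almost every $y_0$ lies outside $E_\epsilon$ for all small $\epsilon$.

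Let $S_0$ be the null set of directions at which (12) fails or which are not Lebesgue points of $a^{n/2}\sqrt\rho$. By Rademacher's theorem, $U$ and $Z$ have derivatives $U'$ and $Z'$ at almost every $y_0$. By the area formula, $U'$ is singular at almost every $y_0$ with $U(y_0)\in S_0$. Fix $y_0$ outside these two exceptional sets and put $u_0=U(y_0)$.

The following estimates are uniform over $|y-y_0|\le\sqrt\epsilon$. Write $u=U(y)$. Then $|u-u_0|=O(\sqrt\epsilon)$ and $a(u)\le a(u_0)+o(1)$.

*Case 1: $u_0\notin S_0$ and $a(u_0)\rho(u_0)>0$.* Let $\tilde u\in S$ be a point of differentiability of $h$ within $O(\sqrt\epsilon)$ of $u_0$. By (12),

$$g(u,\nabla h(\tilde u))=h(u)-h(\tilde u)-\nabla h(\tilde u)^\top(u-\tilde u)=\tfrac12(u-\tilde u)^\top H_{u_0}(u-\tilde u)+o(\epsilon).$$

So $\nabla h(\tilde u)\in F_u$ for a set of $\tilde u$ that lies within $O(\sqrt\epsilon)$ of $u_0$ and has area at least

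$$(1-o(1))\,\omega_n\,(2\epsilon/a(u_0))^{n/2}\rho(u_0)^{-1/2}.$$

Since $u_0$ is a Lebesgue point, $Q_\epsilon(F_u)\ge1+\alpha-o(1)$.

*Case 2: all other $y_0$.* On the tangent space at $y_0$, consider the quadratic form $q(\xi)=a(u_0)(U'\xi)^\top(Z'\xi)$. It is positive semidefinite by (10).

It also vanishes at some non-zero vector. This is clear if $a(u_0)=0$ or $U'$ is singular. Otherwise $u_0\notin S_0$, $\rho(u_0)=0$, and $U'$ maps onto $u_0^\perp$. Since $Z(\cdot)\in\partial h(U(\cdot))$, (12) gives $Z'=H_{u_0}U'$, and the claim follows. Thus $\{q\le1/4\}$ has infinite volume.

For any fixed $R$ and $|y'-y|\le R\sqrt\epsilon$, (10) gives

$$a(u)\,g(u,Z(y'))\le q(y'-y)+o(\epsilon),$$

where $y'-y$ is projected onto the tangent space. Since $R$ is arbitrary, (11) shows that $\epsilon^{-n/2}\Lambda_S(F_u)\to\infty$.

In both cases, no such $y$ is bad once $\epsilon$ is small. Dominated convergence gives $|E_\epsilon|\to0$.

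If $y$ is bad, every $y'\in S$ with $|y-y'|^2\le\epsilon/2$ lies in $E_\epsilon$. By (3), (10) and (11), we have $C_d\,\epsilon^{-n/2}\Lambda_{E_\epsilon}(F_{U(y)})\ge1$ for a constant $C_d$ depending only on $d$. Since $U$ is onto, $Q_\epsilon+C_d\,\epsilon^{-n/2}\Lambda_{E_\epsilon}$ is a cover. Hence

$$\limsup_{\epsilon\to0}\epsilon^{n/2}N[a](\epsilon)\le(1+\alpha)I(a)+2\alpha|S|.$$

Letting $\alpha\to0$ proves (13).

**Part 3: conclusion.** Since $\bar N=N[1]$, the limit for $\bar N$ follows from (13).

At a density point of $\{h=0\}$ where (12) holds, the Taylor polynomial of $h$ vanishes. So $\rho=0$ almost everywhere on $\{h=0\}$. It follows that $A>0$ exactly when $\bar A>0$, that is, when $\rho>0$ on a set of positive measure.

Each $a_b$ is upper semicontinuous. The parameters $\theta=a_b(u)u$ with $a_b(u)>0$ have $h(\theta)=b$, so $N_b\ge N[a_b]$. Hence $\liminf\epsilon^{n/2}N(\epsilon)\ge A$.

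For the reverse inequality, take any sequences $\epsilon_i\to0$ and $b_i$. Since $N_b=1$ for $|b|>1$, we may pass to a subsequence with $b_i\to b\in[-1,1]$. For $t>0$ define the upper semicontinuous function

$$a^{(t)}(u)=\max\bigl(\{0\}\cup\{s\in[0,1]:|sh(u)-b|\le2t\}\bigr).$$

Suppose $|b_i-b|\le t$. Let $\theta=su$ with $u\in S$, $s\in[0,1]$ and $h(\theta)\ge b_i$. Its set in the definition of $N_{b_i}(\epsilon_i)$ is

$$\{x:\ s\,g(u,x)\le\epsilon_i+sh(u)-b_i\}.$$

If $sh(u)-b_i\ge t$, this set contains $\{g(u,\cdot)\le t\}$. Otherwise $s\le a^{(t)}(u)$, and it contains $\{a^{(t)}(u)g(u,\cdot)\le\epsilon_i\}$. Therefore

$$N_{b_i}(\epsilon_i)\le\bar N(t)+N[a^{(t)}](\epsilon_i).$$

By (13), $\limsup_i\epsilon_i^{n/2}N_{b_i}(\epsilon_i)\le I(a^{(t)})$. As $t\downarrow0$, we have $a^{(t)}\to a_b$ wherever $h\ne0$, with the convention $a_0=0$. Dominated convergence gives $I(a^{(t)})\to I(a_b)\le A$. This proves $\limsup\epsilon^{n/2}N(\epsilon)\le A$. □
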